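# Minimax emulators of ANOVA models: what cross-partial derivatives are worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax integrated mean squared error (IMSE) of emulators built from $N$ runs of a model with $d$ independent inputs, when each run returns the output and a prescribed family of cross-partial derivatives. The model lies in the weighted Sobolev space underlying derivative-based ANOVA, and has any hierarchical set of interactions. One combinatorial formula gives the minimax IMSE for all $N$ and $d$, up to a factor depending only on the order of the interactions. A linear, non-adaptive emulator attains it, and no adaptive or non-linear emulator does better. For all interactions up to order $k$ and derivatives up to order $m\le k$, the minimax IMSE is of order $\min(1,d^{k-m}/N)$ when $N\le d^k$, and $d^{2k-m}N^{-2}\log^{2k-2}(eN/d^k)$ afterwards. Thus a gradient is worth about $d$ model evaluations at low accuracy, but only about $\sqrt d$ at high accuracy. We also characterize the structures that admit a dimension-free parametric rate, find the exact rates for inputs of decreasing importance, and treat smoother models when all cross-partial derivatives are available.

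## 1. Introduction

Adjoint codes return the $d$ partial derivatives of a simulator at about the cost of one evaluation. Whoever builds an emulator therefore needs to know how many runs these derivatives save, and how the saving depends on the interactions in the model.

Lamboni [1] approached this question through derivative-based ANOVA (Db-ANOVA), which expands a function exactly in terms of its cross-partial derivatives [2]. When all of them are observed, averaging the expansion gives an emulator with a dimension-free error of order $N^{-1}$. When none is observed, the emulators of order $k$ in [1] use about $\min(d^{2k},2^dd^k)$ runs, under Hölder conditions. No lower bound is proved there. The case most common in practice, a model with interactions and only a gradient, lies between these two.

Without derivatives, the optimal error is known: on the unit ball of a Hilbert space, random function values are essentially as good as arbitrary linear measurements [3, 4, 5, 6]. With noisy derivatives and fixed $d$, convergence rates are given in [7], and minimax rates for ANOVA models in [8]. Those rates are driven by the noise, and their constants depend on $d$. For exact derivatives, there are recovery guarantees and numerical studies for polynomial surrogates [9, 10, 11]. Matching bounds are known for two related special problems. Recovering a function from its highest cross-partial derivative alone is indefinite integration [12]. Recovering a quadratic form with known sparsity from gradients is a matrix–vector problem, governed by the degeneracy of the sparsity pattern [13]. We are not aware of matching bounds in $N$ and $d$ for nonparametric ANOVA models with exact derivatives.

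This paper makes three contributions:

- a formula for the minimax IMSE, for all hierarchical families of interactions and of observed cross-partial derivatives, and all product weights;
- an emulator that attains it, based on exactly unbiased stochastic differences of the observed derivatives;
- a lower bound for all emulators, which exceeds the bound obtained by counting observed numbers by powers of $d$.

Section 2 states the formula. Section 3 gives the emulator and the two bounds behind the formula. Section 4 evaluates it in three settings, Section 5 treats smoother models, and Section 6 concludes. Proofs are in the appendices.

## General notation

Let $[d]:=\{1,\dots,d\}$ and $\mathcal D^v:=\prod_{j\in v}\partial/\partial x_j$ for $v\subseteq[d]$. A non-empty family of subsets of $[d]$ is *hierarchical* if it contains all subsets of its members. For a frequency $\alpha\in\mathbb N_0^d$, let $\operatorname{supp}\alpha:=\{j:\alpha_j\ne0\}$, and let $\langle\alpha\rangle$ be the product of its non-zero entries. We write $\|\cdot\|_2$ for the norm of $L^2([0,1]^d)$, $\mathbb E$ for expectation and $\mathbb V$ for variance.

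The letter $C$ denotes absolute constants. The constants implied by $\lesssim$ and $\asymp$ depend only on the order $k$, and also on the smoothness $r$ when it appears.

## 2. Minimax risk of ANOVA-based emulators

### 2.1. Models, structures and runs

**Assumption (A1).** The inputs are independent, and each has a continuous positive density $\rho_j$ on an open interval.

Replacing each input by the value of its distribution function preserves the IMSE and turns $\mathcal D^vf$ into $\mathcal D^vf/\prod_{j\in v}\rho_j$. We work in these coordinates, so the inputs are uniform on $(0,1)^d$.

Given weights $\gamma_j\in(0,1]$, put $\gamma_v:=\prod_{j\in v}\gamma_j$ and
$$\|f\|_\gamma^2:=\sum_{v\subseteq[d]}\gamma_v^{-1}\|\mathcal D^vf\|_2^2 .$$
For unit weights, this is the norm of the space $W^{d,2}$ of [1]. Let $f_\alpha$ be the coefficients of $f$ in the orthonormal basis $\varphi_\alpha(x):=\prod_{j\in\operatorname{supp}\alpha}\sqrt2\cos(\pi\alpha_jx_j)$. The frequencies with support $v$ make up the ANOVA component indexed by $v$. Integration by parts gives $\|\mathcal D^vf\|_2^2=\sum_\alpha f_\alpha^2\prod_{j\in v}(\pi\alpha_j)^2$, so
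$$\|f\|_\gamma^2=\sum_\alpha\frac{f_\alpha^2}{\lambda_\alpha},\qquad \lambda_\alpha:=\prod_{j=1}^d\Big(1+\frac{\pi^2\alpha_j^2}{\gamma_j}\Big)^{-1}.$$

Fix two hierarchical families. The first, $\mathcal U\neq\{\emptyset\}$, lists the interactions that may be present. The second, $\mathcal W$, lists the observed derivatives. Put $\Lambda:=\{\alpha:\operatorname{supp}\alpha\in\mathcal U\}$.

**Assumption (A2).** The model belongs to the class $\mathcal F$ of functions with continuous cross-partial derivatives on $[0,1]^d$ such that $\|f\|_\gamma\le1$ and $f_\alpha=0$ for $\alpha\notin\Lambda$.

**Definition 1.** A *run* at $x\in(0,1)^d$ returns $(\mathcal D^wf(x))_{w\in\mathcal W}$. An *emulator* makes at most $N$ runs, at points that may be random and may depend measurably on earlier results. It returns a measurable function $\widehat f\in L^2$ of the results and of its random seed. The minimax IMSE is
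$$R_N:=\inf_{\widehat f}\ \sup_{f\in\mathcal F}\ \mathbb E\|\widehat f-f\|_2^2 .$$

Derivative-free emulators correspond to $\mathcal W=\{\emptyset\}$, and gradient-based ones to $\mathcal W=\{w:|w|\le1\}$. Assumptions (A1) and (A2) are in force throughout.

### 2.2. A formula for the minimax risk

For a finite set $A\subset\Lambda$, define its mass and the set of observed derivatives that detect it:
$$\lambda(A):=\sum_{\alpha\in A}\lambda_\alpha,\qquad \partial A:=\{w\in\mathcal W:\ \emptyset\ne w\subseteq\operatorname{supp}\alpha\text{ for some }\alpha\in A\}.$$

**Definition 2.** With $A$ ranging over finite non-empty sets, let
$$\Psi_N:=\inf_{S\subset\Lambda,\ |S|\le N}\ \ \sup_{A\subset\Lambda\setminus S}\ \frac{\lambda(A)}{|A|+N|\partial A|}.\tag{1}$$

**Theorem 1.** *Let $k:=\max_{v\in\mathcal U}|v|$. For all $d$, $\gamma$, $\mathcal U$, $\mathcal W$ and $N\ge1$,*
$$C^{-k}\,\Psi_N\le R_N\le C^k\,\Psi_N .$$
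*The upper bound is attained by a linear, non-adaptive emulator.*

*Proof.* See Appendix E. ∎

Formula (1) gives the two kinds of data different roles. The outputs remove $N$ frequencies of our choice. Each derivative estimates the frequencies that it detects at the Monte Carlo rate, and the most overloaded group of derivatives determines the error. Without derivatives, $\Psi_N$ is the $(N+1)$-th largest $\lambda_\alpha$, in agreement with [3, 4, 5].

The next lemma shows that constant factors in $N$, or in the size of $S$, change (1) only by constant factors.

**Lemma 1.** *The sequence $\Psi_N$ is non-increasing, and $\Psi_{KN}\ge\Psi_N/(4K^3)$ for integers $K,N\ge1$. Moreover, $\lambda_*/2\le\Psi_1\le1$, where $\lambda_*:=\max_{\alpha\in\Lambda\setminus\{0\}}\lambda_\alpha$.*

*Proof.* See Appendix A. ∎

## 3. Optimal emulators of models

### 3.1. Unbiased stochastic estimators of the coefficients

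We use simultaneous random perturbations, as in [14, 1], but apply them to the observed derivatives. Perturbing an input twice would bring in derivatives that $\|f\|_\gamma$ does not control. We avoid this by splitting the inputs at random into groups, as in color-coding [15]. Partitions of the inputs are also used to detect interactions in [16].

Extend $f$ to $\mathbb R^d$ as an even, $2$-periodic function of each variable. At a point with no integer coordinate, the derivatives $\mathcal D^wf$, $w\in\mathcal W$, are obtained from one run by reflection.

Fix $h>0$ and an integer $p\ge0$. Give each input, independently, color $0$ with probability $1/2$ and each of the colors $1,\dots,p$ with probability $1/(2p)$. If $p=0$, all inputs get color $0$. Independently, draw symmetric signs $\epsilon_j$ and a point $X$ uniform on $[0,2]^d$. Let $V^l_j:=\epsilon_j\gamma_j^{-1/2}$ if $j$ has color $l$, and $V^l_j:=0$ otherwise. Then $2^p$ runs give, for all $w\in\mathcal W$ at once,
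$$Y_{w,p}:=\frac1{(2h)^p}\sum_{s\in\{\pm1\}^p}s_1\cdots s_p\ \mathcal D^wf\Big(X+h\sum_{l=1}^ps_lV^l\Big).$$

Let $\alpha$ have support $v$, let $w\in\mathcal W$ be a subset of $v$, and take $p=|v\setminus w|$. Let $E_\alpha$ be the event that all of $w$ has color $0$ and that $v\setminus w$ has one element of each color $1,\dots,p$. Define
$$\Theta_\alpha:=\frac{(-1)^{|v|}\mathbf 1_{E_\alpha}}{\mathbb P(E_\alpha)\,m_\alpha}\,Y_{w,p}\prod_{j\in v}\sqrt2\sin(\pi\alpha_jX_j),\qquad m_\alpha:=\prod_{j\in w}\pi\alpha_j\prod_{j\in v\setminus w}\frac{\sin(\pi h\alpha_j\epsilon_j\gamma_j^{-1/2})}{h}.$$
Let $\widehat f_\alpha$ be the mean of $n$ independent copies of $\Theta_\alpha$. The same runs serve all frequencies with the same $p$.

**Proposition 1.** *Let $k\ge1$, and let $B$ be a finite set of frequencies with supports of size at most $k$. For each $\alpha\in B$, choose $w(\alpha)\in\mathcal W$ with $w(\alpha)\subseteq\operatorname{supp}\alpha$. If $h$ is small enough, depending only on $B$ and $\gamma$, the estimators $(\widehat f_\alpha)_{\alpha\in B}$ use at most $2^{k+1}n$ runs in total and satisfy*
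$$\mathbb E\widehat f_\alpha=f_\alpha,\qquad \mathbb V\widehat f_\alpha\le\frac{(32e)^k\lambda_\alpha}{n}\,G_{w(\alpha)},\qquad G_w:=\sum_{v\supseteq w,\ |v|\le k}\gamma_v^{-1}\|\mathcal D^vf\|_2^2 .$$
*Moreover, $\sum_wG_w\le2^k\|f\|_\gamma^2$.*

*Proof.* See Appendix B. ∎

### 3.2. Statistical properties

The next two theorems also cover untruncated models. Their constants depend only on the order that matters at the error level $\tau>0$, namely
$$k(\tau):=\max\big(\{1\}\cup\{|\operatorname{supp}\alpha|:\alpha\in\Lambda,\ \lambda_\alpha>\tau\}\big).$$

#### 3.2.1. Mean squared error of the emulator

Given $\tau>\Psi_n$, choose $S$ with $|S|\le n$ for which the supremum in (1), at $N=n$, is at most $\tau$. The emulator has three steps.

1. Assign each frequency of $B:=\{\alpha\in\Lambda\setminus S:\lambda_\alpha>2\tau\}$ to a derivative that detects it, balancing the masses by a maximum flow.
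2. Compute $\widetilde f:=\sum_{\alpha\in B}\widehat f_\alpha\varphi_\alpha$.
3. Using $O(n)$ new outputs, fit $f-\widetilde f$ in the span of $\{\varphi_\alpha:\alpha\in S\}$ by the weighted least squares of [5], and add this fit to $\widetilde f$.

**Theorem 2.** *Let $\tau>\Psi_n$ and $k=k(\tau)$. This emulator uses at most $C^kn$ runs, and its IMSE is at most $C^k\tau\|f\|_\gamma^2$.*

*Proof.* See Appendix C. ∎

#### 3.2.2. A lower bound for every emulator

**Theorem 3.** *Let $0<\tau<\Psi_n$ and $k=k(\tau)$. If $2^{k+2}N\le n$, then $R_N\ge\tau/(48000\cdot3^k)$.*

*Proof.* See Appendix D. ∎

The proof adds fast, small oscillations to a random signal. They barely change the outputs, but they act as noise on every observed derivative. Their amplitudes come from the dual of the assignment problem in step 1, which is why the two bounds match. The main difficulty is that an adaptive emulator could try to resolve the oscillations by placing runs very close together.

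## 4. Illustrations

### 4.1. All interactions up to a given order

**Corollary 1.** *Let $\gamma_j=1$, $\mathcal U=\{v:|v|\le k\}$ and $\mathcal W=\{w:|w|\le m\}$, with $1\le k\le d$ and $0\le m\le k$. Then*
$$R_N\asymp\begin{cases}\min\{1,\ d^{k-m}/N\}, & N\le d^k,\\[2pt] d^{2k-m}N^{-2}\log^{2k-2}(eN/d^k), & N\ge d^k.\end{cases}$$

*Proof.* See Appendix F. ∎

Up to logarithmic factors in $1/\varepsilon$, the number of runs needed to reach a small IMSE $\varepsilon^2$ is therefore
$$\min\{d^{k-m}\varepsilon^{-2},\ d^{k-m/2}\varepsilon^{-1}\}.$$
In particular, a gradient divides the number of runs by about $\max\{\varepsilon d,\sqrt d\}$. For additive models, the structure adopted for the heat diffusion example of [1], there are no logarithms. There $R_N\asymp\min\{1,d^2/N^2\}$ without the gradient, and $R_N\asymp\min\{1/N,d/N^2\}$ with it.

**Remark 1.** The full Db-ANOVA emulator of [1] averages $N$ independent copies of
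$$\sum_v\mathcal D^vf(X')\prod_{j\in v}\big(X_j'-\mathbf 1_{X_j'\ge x_j}\big),$$
with $X'$ uniform. The products are orthogonal functions of $x$ with norms at most one, so its worst-case IMSE is at most $1/N$. Taking $f$ proportional to $\cos(\pi x_1)$ shows that this order is exact. By Corollary 1 with $m=k$, that emulator is minimax optimal up to a constant when $N\lesssim d^k$, and is not when $N/d^k\to\infty$.

### 4.2. Structures with a dimension-free parametric rate

For $\mathcal A\subseteq\mathcal U$, let $\partial\mathcal A$ be the set of non-empty $w\in\mathcal W$ contained in some member of $\mathcal A$. Put
$$\kappa:=\max_{\mathcal A\subseteq\mathcal U}\frac{|\mathcal A|}{1+|\partial\mathcal A|}\ \ge1 .$$

**Corollary 2.** *Let $\gamma_j=1$, and let $\mathcal U$ have order $k$. Then $R_N\lesssim\kappa/N$ for all $N$, and $R_N\asymp1$ for $N\le\kappa$. Hence $\sup_NNR_N\asymp\kappa$.*

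*Proof.* See Appendix F. ∎

For structures of bounded order, this is a dichotomy. If $\kappa$ stays bounded as $d$ grows, the parametric rate holds uniformly in $d$. Otherwise the error does not tend to zero uniformly in $d$ at any rate.

For gradients and pairwise interactions, $\kappa$ is comparable to one plus the degeneracy of the interaction graph, in line with the matrix results of [13]. For example, gradients give a dimension-free parametric rate on all planar interaction graphs, whatever their degrees.

### 4.3. Inputs of decreasing importance

**Corollary 3.** *Let $\gamma_j=j^{-a}$ with $a>0$. Then $\sup_dR_N=N^{-\beta+o(1)}$ as $N\to\infty$, with $\beta$ as follows, where $ak/0:=\infty$.*

| Interactions | Observed cross-partial derivatives | $\beta$ |
|---|---|---|
| up to order $k$ | up to order $m\le k$ | $\min\{2,\ a+m/k,\ ak/(k-m)\}$ |
| all | up to any fixed order $m$ | $\min\{2,\ a\}$ |
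| all | all | $\min\{2,\ a+1\}$ |

*Proof.* See Appendix G. ∎

For $a<2$, gradients improve the exponent of every truncated model, but no fixed order of derivatives improves that of the untruncated model.

## 5. Application: smoother models

One might suspect that derivatives lose value in Corollary 1 only because (A2) gives them no smoothness. The loss in fact persists at every finite smoothness. For an integer $r\ge1$, let $R_N^{(r)}$ be the minimax IMSE over the functions of $\mathcal F$ with $\sum_\alpha f_\alpha^2\lambda_\alpha^{-r}\le1$. This is a ball of mixed smoothness $r$.

**Theorem 4.** *In the setting of Corollary 1 with $m=k$, put $\ell_N:=\log^{2r(k-1)}(eN)$. Then*
$$\frac1{\ell_N}\,\frac{\min\{N,d^k\}}{N^{2r}}\ \lesssim\ R_N^{(r)}\ \lesssim\ \ell_N\,\frac{\min\{N,d^k\}}{N^{2r}} .$$

*Proof.* See Appendix H. ∎

Without derivatives, the minimax IMSE is $\min\{1,(d^k/N)^{2r}\}$ up to logarithms [4, 5]. At high accuracy, the $q\asymp d^k$ numbers returned by a run are therefore worth about $q^{1-1/(2r)}$ outputs. For additive models $\ell_N=1$, and a gradient is worth $d^{1-1/(2r)}$ outputs up to a constant.

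## 6. Conclusion

Formula (1) settles the minimax IMSE on the Db-ANOVA space, for all hierarchical structures and all hierarchical families of observed cross-partial derivatives. It identifies the range of $N$ in which the parametric rate of [1] is optimal. It also shows that this rate can be dimension-free exactly when $\kappa$ is bounded, for unit weights and bounded order.

The results count runs only, assume exact observations, and have constants exponential in the order of the interactions. We have not tested the emulator numerically. For $r>1$, the logarithmic gap in Theorem 4 and the case $0<m<k$ remain open.

## Appendix A. Proof of Lemma 1

Monotonicity and $\Psi_1\le1$ are clear from (1).

For $0\le i\le K$ and $\alpha\ne0$, let $\theta_i(\alpha)$ be obtained by replacing the first non-zero entry $b$ of $\alpha$ by $(K+1)b-i$. These $K+1$ maps are injective, have disjoint ranges and preserve supports. They satisfy $\lambda_{\theta_i(\alpha)}\ge\lambda_\alpha/(K+1)^2$.

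Let $|S'|\le KN$. For some $i$ we have $|\theta_i^{-1}(S')|<N$, so $S:=\{0\}\cup\theta_i^{-1}(S')$ has at most $N$ elements. If $A$ misses $S$, then $\theta_i(A)$ misses $S'$. The ratio in (1) for $\theta_i(A)$ at $KN$ is at least $1/(K(K+1)^2)$ times the ratio for $A$ at $N$. This gives $\Psi_{KN}\ge\Psi_N/(4K^3)$.

Finally, $\lambda_*$ is attained at a unit vector $e_j$. A set $S$ with at most one element misses $0$ or $e_j$, and the corresponding singleton has ratio at least $\lambda_*/2$. ∎

## Appendix B. Proof of Proposition 1

Using each $p\le k$ costs fewer than $2^{k+1}n$ runs. The bound on $\sum_wG_w$ holds because a set of size at most $k$ has at most $2^k$ subsets.

Fix $\alpha$, with $v$, $w=w(\alpha)$ and $p$ as in Section 3.1. Choose $h$ so small that every sine in $m_\alpha$ is at least half its argument in absolute value. Since $\pi^2\alpha_j^2/\gamma_j\ge1$ for $j\in v$,
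$$m_\alpha^2\ge4^{-k}\gamma_w\prod_{j\in v}\frac{\pi^2\alpha_j^2}{\gamma_j}\ge\frac{8^{-k}\gamma_w}{\lambda_\alpha},\qquad \mathbb P(E_\alpha)\ge\frac{2^{-|w|}\,p!}{(2p)^p}\ge(2e)^{-k}.\tag{2}$$

*Mean.* Fix the colors and the signs. The map sending $f$ to $Y_{w,p}$, viewed as a function of $X$, is a Fourier multiplier. It sends $\varphi_\beta$ into the span of the exponentials with frequencies $(\pm\beta_1,\dots,\pm\beta_d)$. This span is orthogonal to $\prod_{j\in v}\sqrt2\sin(\pi\alpha_jX_j)$ unless $\beta=\alpha$.

On $E_\alpha$, each $V^l$ moves exactly one variable of $v$, and that variable is outside $w$. The image of $\varphi_\alpha$ is then $(-1)^{|v|}m_\alpha\prod_{j\in v}\sqrt2\sin(\pi\alpha_jX_j)$. Hence $\mathbb E\Theta_\alpha=f_\alpha$.

*Variance.* Write the extension as $f=\sum_{\beta\in\mathbb Z^d}c_\beta e^{i\pi\beta\cdot x}$. Parseval's identity and $|\sin t|\le|t|$ give
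$$\mathbb E_XY_{w,p}^2\le\sum_\beta|c_\beta|^2\prod_{j\in w}(\pi\beta_j)^2\prod_{l=1}^p(\pi\beta\cdot V^l)^2 .$$
The mean of the last product over the signs is $\sum_z\gamma_z^{-1}\prod_{j\in z}(\pi\beta_j)^2$, where $z$ ranges over the sets with one element of each color $1,\dots,p$. On $E_\alpha$ these sets are disjoint from $w$, so
$$\mathbb E_{X,\epsilon}Y_{w,p}^2\le\sum_z\gamma_z^{-1}\|\mathcal D^{w\cup z}f\|_2^2\le\gamma_wG_w .$$
The squared product of sines in $\Theta_\alpha$ is at most $2^k$. With (2), this gives $\mathbb E\Theta_\alpha^2\le(32e)^k\lambda_\alpha G_w$. ∎

## Appendix C. Proof of Theorem 2

The set $B$ is finite, and every $A\subseteq B$ satisfies
$$\lambda(A)/2\le\lambda(A)-\tau|A|\le n\tau|\partial A| .$$
By the max-flow min-cut theorem, each mass $\lambda_\alpha$, $\alpha\in B$, can be split among the members of $\partial\{\alpha\}$ so that no derivative receives more than $2n\tau$. Let $w(\alpha)$ be the derivative receiving the largest share, which is at least $2^{-k}\lambda_\alpha$. Then $\sum_{\alpha:\,w(\alpha)=w}\lambda_\alpha\le2^{k+1}n\tau$ for every $w$.

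Let $\mathcal V$ be the span of $\{\varphi_\alpha:\alpha\in S\}$. By Proposition 1,
$$\mathbb E\operatorname{dist}(f-\widetilde f,\mathcal V)^2=\sum_{\alpha\in B}\mathbb V\widehat f_\alpha+\sum_{\alpha\in\Lambda\setminus(B\cup S)}f_\alpha^2\le\big(2(128e)^k+2\big)\,\tau\|f\|_\gamma^2 .$$

Theorem 1 of [5] states the following. For every finite-dimensional subspace $\mathcal V$ of $L^2$, there is a random sample of at most $C\dim\mathcal V$ points whose weighted least-squares fit $\widetilde u$ satisfies $\mathbb E\|u-\widetilde u\|_2^2\le C\operatorname{dist}(u,\mathcal V)^2$ for all $u\in L^2$.

Apply it to $u=f-\widetilde f$, conditionally on $\widetilde f$. All the points are drawn independently of $f$, and all the steps are linear in $f$. ∎

## Appendix D. Proof of Theorem 3

We use the classical reduction of randomized lower bounds to a Gaussian average case [17].

**Step 1: a dual certificate.** Let $B:=\{\alpha\in\Lambda:\lambda_\alpha>\tau\}$. Consider unknowns $x_{\alpha,w}\ge0$, for $\alpha\in B$ and $w\in\mathcal W$ with $w\subseteq\operatorname{supp}\alpha$, subject to
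$$\sum_wx_{\alpha,w}\ge1,\qquad\sum_\alpha x_{\alpha,\emptyset}\le\frac n2,\qquad\sum_\alpha\frac{\lambda_\alpha}\tau x_{\alpha,w}\le\frac n2\quad(w\ne\emptyset).$$
Suppose that a solution exists. Then $S:=\{\alpha:x_{\alpha,\emptyset}\ge1/2\}$ has at most $n$ elements. Every $A$ missing $S$ satisfies $\lambda(A\cap B)\le n\tau|\partial A|$ and $\lambda(A\setminus B)\le\tau|A|$. This gives $\Psi_n\le\tau$, a contradiction.

By Farkas' lemma, there are $t_\alpha\ge0$ and $y_w\ge0$, $w\in\mathcal W$, such that
$$t_\alpha\le y_\emptyset,\qquad \frac{t_\alpha\tau}{\lambda_\alpha}\le y_w\quad(\emptyset\ne w\subseteq\operatorname{supp}\alpha),\qquad\theta:=\sum_{\alpha\in B}t_\alpha>\frac n2\sum_{w\in\mathcal W}y_w.\tag{3}$$
Delete from $B$ the frequencies with $t_\alpha=0$, and rescale so that $\theta=\tau/(100\cdot3^k)$. Put $B_w:=\{\alpha\in B:w\subseteq\operatorname{supp}\alpha\}$.

**Step 2: a random model.** Below, all the variables $\xi,\zeta,\eta$ are independent standard normals. Let $M$ be an integer exceeding all entries of the frequencies in $B$. For $\emptyset\ne w\in\mathcal W$ and $\alpha\in B_w$, put
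$$\sigma_{w,\alpha}^2:=\frac{t_\alpha\lambda_\alpha}{\tau}\prod_{j\in w}2\pi^2\alpha_j^2,\qquad H_{w,\alpha}(x_w):=M^{-|w|/2}\sum_{b\in\{M+1,\dots,2M\}^w}\zeta_{w,\alpha,b}\prod_{j\in w}\frac{\sqrt2\cos(\pi b_jx_j)}{\pi b_j}.$$
Let $\varphi_{\alpha\setminus w}$ be $\varphi_\alpha$ without its factors indexed by $w$. Define $f_M:=g+\psi_M+Z$, where
$$g:=\sum_{\alpha\in B}\sqrt{t_\alpha}\,\xi_\alpha\varphi_\alpha,\qquad\psi_M:=\sum_{\emptyset\ne w\in\mathcal W}\ \sum_{\alpha\in B_w}\sigma_{w,\alpha}H_{w,\alpha}\,\varphi_{\alpha\setminus w},\qquad Z:=\delta\sum_{\alpha\in\Lambda}e^{-(\alpha_1+\dots+\alpha_d)}\eta_\alpha\varphi_\alpha .$$
Fix $\delta>0$, independent of $M$, such that $\mathbb E\|Z\|_\gamma^2\le\theta/2400$. Almost surely, $f_M$ is smooth and has its frequencies in $\Lambda$.

For $b_j\ge\alpha_j$ we have $\pi^2\alpha_j^2\big((\pi b_j)^{-2}+\gamma_j^{-1}\big)\le1+\pi^2\alpha_j^2/\gamma_j$. So the term $(w,\alpha)$ of $\psi_M$ has expected squared $\gamma$-norm at most $2^{|w|}t_\alpha/\tau$. The term $\alpha$ of $g$ contributes at most $t_\alpha/\tau$. Summing, $\mathbb E\|g+\psi_M\|_\gamma^2\le3^k\theta/\tau=1/100$. Also, $\mathbb E\|\psi_M\|_2^2\to0$ as $M\to\infty$. Markov's inequality gives
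$$\mathbb P(f_M\notin\mathcal F)\le\frac1{50},\qquad\mathbb P\Big(\|f_M-g\|_2^2>\frac\theta{24}\Big)\le\frac1{100}+o(1).\tag{4}$$

**Step 3: the limit for a fixed design.** Fix points $\mathbf x=(x^1,\dots,x^N)$. For $s,s'\in(0,1)$,
$$\frac1M\sum_{b=M+1}^{2M}2\sin(\pi bs)\sin(\pi bs')\longrightarrow\mathbf 1_{s=s'} .$$
Hence the values $\mathcal D^wH_{w,\alpha}(z)$, with $z$ ranging over the distinct projections $x^i_w$, converge jointly in law to independent standard normals $\zeta_{w,\alpha}(z)$. For $u\subsetneq w$, the variance of $\mathcal D^uH_{w,\alpha}(z)$ is $O(M^{-2})$.

So the joint covariance of $g$ and the data converges to that of the following Gaussian model. The output at $x$ is $g(x)+Z(x)$. For $\emptyset\neq u\in\mathcal W$, the derivative $\mathcal D^u$ at $x$ is
$$\mathcal D^uZ(x)+\mathcal D^ug(x)+\sum_{\emptyset\ne w\subseteq u}\ \sum_{\alpha\in B_u}\sigma_{w,\alpha}\,\zeta_{w,\alpha}(x_w)\,\mathcal D^{u\setminus w}\varphi_{\alpha\setminus w}(x).\tag{5}$$
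Let $Q(\mathbf x)$ be the conditional covariance operator of $g$ in $L^2$, given these limiting data. We claim that
$$\operatorname{tr}Q(\mathbf x)\ge\theta/2\quad\text{for every design }\mathbf x.\tag{6}$$

Define
$$U_{w,\alpha}(z):=\zeta_{w,\alpha}(z)+c_{w,\alpha}(z)\,\xi_\alpha,\qquad c_{w,\alpha}(z):=(-1)^{|w|-1}\frac{\sqrt{t_\alpha}}{\sigma_{w,\alpha}}\prod_{j\in w}\big(-\sqrt2\pi\alpha_j\sin(\pi\alpha_jz_j)\big).$$
Then $c_{w,\alpha}(z)^2\le\tau/\lambda_\alpha$. Since $\sum_{\emptyset\ne w\subseteq u}(-1)^{|w|-1}=1$, expression (5) equals
$$\mathcal D^uZ(x)+\sum_{\emptyset\ne w\subseteq u}\Big[\sum_{\alpha\in B_u}\sigma_{w,\alpha}\,\mathcal D^{u\setminus w}\varphi_{\alpha\setminus w}(x)\,U_{w,\alpha}(x_w)\Big].$$
Reveal $Z$, the values $g(x^i)$, and every bracket separately. This can only decrease the conditional covariance.

Each bracket is a linear form in a single *block* $(U_{w,\alpha}(z))_{\alpha\in B_w}$, with coefficients supported in $B_u$. Call $y_u$ its *price*. Since $B_u$ is empty when $|u|>k$, the non-zero brackets have total price at most $2^kN\sum_{u\ne\emptyset}y_u$.

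Within each block, orthonormalize the coefficient vectors in order of increasing price, discarding dependent ones. Each resulting vector $e_l$ inherits a price $p_l$. It is supported in a union of sets $B_u$ with $y_u\le p_l$. By (3), $t_\alpha\tau/\lambda_\alpha\le p_l$ on its support.

Different blocks contain independent variables $\zeta$. The brackets are therefore equivalent to observations of $q_l\cdot\xi$ with independent standard normal errors, where $q_{l,\alpha}:=e_{l,\alpha}c_{w,\alpha}(z)$. These vectors satisfy $\sum_\alpha t_\alpha q_{l,\alpha}^2\le p_l$. Given the brackets, the covariance of $\xi$ is
$$\Big(I+\sum_lq_lq_l^{\mathsf T}\Big)^{-1}\succeq I-\sum_lq_lq_l^{\mathsf T}.$$
So the covariance of $g$ given the brackets has trace at least $\theta-\sum_lp_l$. Its norm is at most $\max_\alpha t_\alpha\le y_\emptyset$.

Conditioning further on the $N$ values $g(x^i)$ subtracts a positive operator of rank at most $N$ and norm at most $y_\emptyset$. By (3),
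$$\operatorname{tr}Q(\mathbf x)\ge\theta-2^kN\sum_{w\in\mathcal W}y_w\ge\theta\Big(1-\frac{2^{k+1}N}n\Big)\ge\frac\theta2 ,$$
which is (6).

**Step 4: adaptive designs.** The convergence in Step 3 is not uniform in $\mathbf x$. The term $Z$ was included to overcome this.

Let $\mathcal E(\mathbf x)$ be the linear span of the data vectors of the functions $\varphi_\alpha$, $\alpha\in\Lambda$, at the design $\mathbf x$. The data of $f_M$ lie in $\mathcal E(\mathbf x)$, and the data of $Z$ alone are non-degenerate on this space. So the covariance $\Sigma_M(\mathbf x)$ of the data of $f_M$ and its limit $\Sigma(\mathbf x)$ both have range exactly $\mathcal E(\mathbf x)$. This has two consequences.

(a) The pseudo-inverses of $\Sigma_M(\mathbf x)$ converge to that of $\Sigma(\mathbf x)$. The covariance between $g$ and the data does not depend on $M$. So the conditional covariance $Q_M(\mathbf x)$ of $g$ tends to $Q(\mathbf x)$ for each $\mathbf x$.

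(b) Fix $x^1,\dots,x^i$, and fix results of the first $i-1$ runs in $\mathcal E(x^1,\dots,x^{i-1})$. The conditional law of the $i$-th result is a non-degenerate Gaussian on an affine space that does not depend on $M$. The same holds for the limit, and the parameters converge. So this law converges in total variation.

Now fix an emulator, defined arbitrarily on data that do not come from $\mathcal F$, and fix its seed. We may assume that it makes exactly $N$ runs. Let $P_M$ be the law of its transcript of points and results under $f_M$. Let $P$ be the law obtained by drawing each result from the limiting conditional law in (b).

The total variation distance between $P_M$ and $P$ is at most the sum over $i\le N$ of the $P$-expected distances between the conditional laws at run $i$. By (b) and dominated convergence, it tends to zero. By (a), (6) and dominated convergence, $P(\operatorname{tr}Q_M(\mathbf x)\ge\theta/3)\to1$. Therefore
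$$P_M\big(\operatorname{tr}Q_M(\mathbf x)\ge\theta/3\big)\longrightarrow1 .$$

**Step 5: the risk.** Each point is a function of the earlier results. Successive Gaussian conditioning thus shows that, given the transcript, $g$ is Gaussian with covariance $Q_M(\mathbf x)$, while $\widehat f$ is fixed.

Every Gaussian vector $G$, centered or not, satisfies $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$. The Paley–Zygmund inequality then gives
$$\mathbb P\big(\|G\|^2\ge\tfrac12\operatorname{tr}\operatorname{Cov}G\big)\ge\tfrac1{12}.\tag{7}$$
Apply this to $g-\widehat f$, and integrate over the transcript and the seed, using dominated convergence for the latter. We obtain $\mathbb P(\|g-\widehat f\|_2^2\ge\theta/6)\ge1/12-o(1)$.

Combine this with (4). For $M$ large enough, depending on the emulator, with probability at least $1/20$ we have both $f_M\in\mathcal F$ and $\|f_M-\widehat f\|_2^2\ge\theta/24$. The worst-case IMSE over $\mathcal F$ is therefore at least $\theta/480$. ∎

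## Appendix E. Proof of Theorem 1

We have $k(\tau)\le k$ for every $\tau$. Theorem 3 with $n=2^{k+2}N$, followed by Lemma 1, gives the lower bound.

For the upper bound, choose an integer $K\le C^k$ such that the emulator of Theorem 2 uses at most $Kn$ runs. If $N\ge K$, take $n=\lfloor N/K\rfloor$ and $\tau=2\Psi_n$. Since $N\le2Kn$, Lemma 1 gives $\Psi_n\le32K^3\Psi_N$.

If $N<K$, return the constant $f(X)$, with $X$ uniform. Its IMSE is $2\,\mathbb Vf(X)\le2\lambda_*\le4\Psi_1\le16K^3\Psi_N$. ∎

## Appendix F. Proofs of Corollaries 1 and 2

By Theorem 1, it suffices to estimate $\Psi_N$. For unit weights, $\lambda_\alpha\asymp\langle\alpha\rangle^{-2}$.

**Corollary 1.** For $T\ge1$ and a fixed support of size $q\in[k]$, the standard hyperbolic cross estimates are
$$\#\{\alpha:\langle\alpha\rangle\le T\}\asymp T\log^{q-1}(eT),\qquad\sum_{\langle\alpha\rangle\ge T}\langle\alpha\rangle^{-2}\lesssim\frac{\log^{q-1}(eT)}T.\tag{8}$$
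Let $N':=\max\{N,d^k\}$, and define $T\ge1$ by $d^kT\log^{k-1}(eT)=N'$. Since $\log(eT)\asymp\log(eN'/d^k)$, the claim is equivalent to
$$\Psi_N\asymp T^{-2}\min\{1,\ N'/(Nd^m)\}.$$

For the upper bound, take $S=\{0\}\cup\{\alpha\in\Lambda:\langle\alpha\rangle<T\}$. It equals $\{0\}$ if $N\le d^k$, and $|S|\lesssim N$ otherwise. By Lemma 1 this suffices. Outside $S$ we have $\lambda_\alpha\lesssim T^{-2}$, so $\Psi_N\lesssim T^{-2}$. This settles $m=0$.

If $m\ge1$, assign each non-empty support $v$ to one of its subsets of size $\min\{m,|v|\}$. Each subset receives $O(d^{k-m})$ supports. By (8), every $A$ missing $S$ satisfies
$$\lambda(A)\lesssim|\partial A|\,d^{k-m}\,T^{-1}\log^{k-1}(eT)=|\partial A|\,N'd^{-m}T^{-2}.$$

For the lower bound, (8) provides at least $2N'$ frequencies with supports of size $k$ and $\langle\alpha\rangle\lesssim T$. Any $S$ misses a set $A$ of $N'$ of them. Then $\lambda(A)\gtrsim N'T^{-2}$ and $|\partial A|\lesssim d^m$, as required.

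**Corollary 2.** Put $K=\lceil\kappa\rceil$. By Hall's theorem, each $v\in\mathcal U$ can be assigned to a subset $w\in\mathcal W$, possibly empty, so that no $w$ is used more than $K$ times.

The frequencies with a given support have total mass at most one. For each $v$ assigned to $\emptyset$, put into $S$ its $\lfloor N/K\rfloor$ heaviest frequencies, or all of them if there are fewer. Its remaining frequencies have $\lambda_\alpha\le K/N$. Then $|S|\le N$, and $\lambda(A)\le K|A|/N+K|\partial A|$ for every $A$ missing $S$. Hence $\Psi_N\le K/N$.

If $\kappa<2$, the lower bound follows from $\Psi_1\ge\lambda_*/2$. Otherwise let $n=\lfloor\kappa/2\rfloor$, and let $\mathcal A$ attain $\kappa$. Take as frequencies the indicator vectors of the members of $\mathcal A$. Any $S$ with $|S|\le n$ misses a set $A$ of at least half of them, and $n|\partial A|\le|\mathcal A|/2\le|A|$. So $\Psi_n\ge(1+\pi^2)^{-k}/2$. Since $\kappa\le4n$, Lemma 1 gives $\Psi_N\gtrsim1$ for $N\le\kappa$. ∎

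## Appendix G. Proof of Corollary 3

**Lower bounds.** Consider the first row of the table. The frequencies $ie_1$, $1\le i\le2N$, give $\Psi_N\gtrsim N^{-2}$. If $\binom Dk\ge2N$ and $d\ge D$, the indicator vectors of the $k$-subsets of $[D]$ give
$$\Psi_N\gtrsim D^{-ak}\min\{1,\ D^{k-m}/N\}.$$
Taking $D\asymp N^{1/k}$ gives $N^{-a-m/k}$. If $m<k$, taking $D\asymp N^{1/(k-m)}$ gives $N^{-ak/(k-m)}$. Theorem 1 transfers these bounds to $R_N$.

The truncated classes are contained in the untruncated one. Letting $k\to\infty$ gives the second row, and $k=m=1$ gives the third.

**Upper bounds.** Put $J(v):=\prod_{j\in v}j$, so that $\lambda_\alpha\le J(v)^{-a}\langle\alpha\rangle^{-2}$ for $v=\operatorname{supp}\alpha$. Fix $s\in(1,2)$, and let $c_s:=\sum_{i\ge1}i^{-s}$. Constants below may depend on $s$ and $a$, but not on $d$. We have
$$\sum_\alpha\big(J(\operatorname{supp}\alpha)\langle\alpha\rangle\big)^{-s}\le\prod_{j\ge1}(1+c_sj^{-s})<\infty .\tag{9}$$
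So $S:=\{\alpha\in\Lambda:J(\operatorname{supp}\alpha)\langle\alpha\rangle\le N^{1/s}\}$ has $O(N)$ elements. Outside $S$ we have $\lambda_\alpha\le N^{-\min(2,a)/s}$. This bounds $\Psi_N$ when $m=0$, and also in the second row.

In the remaining cases put $\mu=m/k$, with $\mu=1$ in the third row. Frequencies with $\lambda_\alpha\le N^{-\beta}$ contribute at most $N^{-\beta}|A|$ to $\lambda(A)$. The others have supports with $|v|!\le J(v)\le N^{\beta/a}$, so $|v|=o(\log N)$. For such a support, with $J=J(v)$, the mass outside $S$ is at most
$$J^{-a}\,c_s^{|v|}\,\min\{1,JN^{-1/s}\}^{2-s}=O\big(N^{3(s-1)}J^{-a}\min\{1,J/N\}\big).$$

Assign each non-empty $v$ to the set $w$ of its $\min\{m,|v|\}$ largest elements, with $w=v$ in the third row. Then $J(v\setminus w)\le J(v)^{1-\mu}$. By (9), a given $w$ receives $O(J^{s(1-\mu)})$ supports with $J\le J(v)<2J$. Summing over dyadic $J$, the mass received by $w$ is at most a constant times
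$$N^{O(s-1)}\max_{1\le J\le N^{\beta/a}}J^{1-\mu-a}\min\{1,J/N\}.$$
The function being maximized is a power of $J$ on each side of $J=N$. So the maximum is at most the largest of
$$N^{-1},\qquad N^{1-\mu-a},\qquad N^{\beta(1-\mu)/a-\beta}.$$
Each is at most $N^{1-\beta}$, by the definition of $\beta$.

Using Lemma 1 and letting $s\downarrow1$, we get $\Psi_N\le N^{-\beta+o(1)}$ uniformly in $d$, in all cases. Finally, $k(\tau)=o(\log N)$ for $\tau\ge N^{-\beta}$. The factors $C^{k(\tau)}$ in Theorem 2 are therefore $N^{o(1)}$. ∎

## Appendix H. Proof of Theorem 4

**Upper bound.** We iterate on the residual, as in [3, 4]. For $i\ge1$, let $B_i$ contain $0$ and the $2^i$ heaviest frequencies of each non-empty support in $\mathcal U$, chosen so that these sets are nested. Put $w(\alpha)=\operatorname{supp}\alpha$.

Start from $g_0=f$. Apply Proposition 1 to $g_{i-1}$ and $B_i$ with $n=K2^i$, and subtract the estimated expansion to obtain $g_i$. The coefficients outside $B_i$ are still those of $f$, and they have $\lambda_\alpha\lesssim(i^{k-1}2^{-i})^2$ by (8). For $K$ large enough in terms of $k$ and $r$,
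$$\mathbb E\|g_i\|_\gamma^2\le4^{-r}\,\mathbb E\|g_{i-1}\|_\gamma^2+O\big((i^{k-1}2^{-i})^{2r-2}\big).$$
By induction, $\mathbb E\|g_i\|_\gamma^2\lesssim(i^{k-1}2^{-i})^{2r-2}$, at a cost of $O(2^i)$ runs.

Stop at $2^i\asymp N$, after at most $N/2$ runs. Spend the other runs on the linear emulator of Theorem 1, applied to $g_i$. By Corollary 1, the final IMSE is
$$\lesssim\min\{N,d^k\}\,N^{-2}\log^{2k-2}(eN)\ \mathbb E\|g_i\|_\gamma^2 ,$$
which is the claim. For bounded $N$, take $\widehat f=0$.

**Lower bound.** Take compactly supported orthonormal wavelets of class $C^r$ on $\mathbb R$ [18]. Let $\Pi_i$, $i\ge0$, be the projectors onto the successive approximation spaces. Put $\Delta_0=\Pi_0$ and $\Delta_i=\Pi_i-\Pi_{i-1}$. Start at a scale so fine that the basis functions of the range of $\Delta_i$ have supports of length at most $2^{-i}/8$.

For an integer $L\ge1$ chosen below, let
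$$\Pi:=\sum_{i_1+\dots+i_k\le L}\Delta_{i_1}\otimes\dots\otimes\Delta_{i_k},\qquad I:=[1/4,3/4]^k.$$
Let $\mathcal V$ be spanned by the tensor basis functions in the range of $\Pi$ whose supports meet $I$. They are supported inside $(0,1)^k$, and $\dim\mathcal V\lesssim2^LL^{k-1}$.

*The random model.* For each of the $\nu:=\binom dk$ sets $v$ of size $k$, draw an independent standard Gaussian element $u_v$ of $\mathcal V$. Put
$$F_v(x_v):=\int_{[0,x_v]}u_v,\qquad f:=\sum_vF_v .$$
Each $F_v$ is independent of $x_j$ near the faces $x_j\in\{0,1\}$, so its cosine series can be differentiated term by term. Each basis function of $\mathcal V$ thus contributes $O(4^{(r-1)L})$ to the expected squared norm, and
$$\mathbb E\sum_\alpha f_\alpha^2\lambda_\alpha^{-r}\lesssim\nu\,2^{(2r-1)L}L^{k-1}.\tag{10}$$

*Derivatives are local.* Fix any design. For $\emptyset\ne w\subseteq v$, we have $\mathcal D^wF_v(x)=\ell(u_v)$. Here $\ell$ is the tensor product of the evaluations at $x_j$, $j\in w$, and of the integrals over $(-\infty,x_j]$, $j\in v\setminus w$.

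Pick $j_0\in w$, and sum over $i_{j_0}$ first in the definition of $\Pi$. The kernel of $\ell\circ\Pi$ becomes a sum of $O(L^{k-1})$ tensor products whose levels add up to $L$. A factor of level $i\ge1$ vanishes beyond distance $O(2^{-i})$ from $x_j$. For the integrals, this is because wavelets have mean zero. So on $I$, the kernel vanishes outside a set of measure $O(L^{k-1}2^{-L})$.

Let $O_v$ be what remains of $I$ after removing these sets for all $N$ points and all $w$. We can choose $L$ with $8N\le2^L\lesssim N\log^{k-1}(eN)$ so that $|I\setminus O_v|$ is below any prescribed positive constant, for every design.

*Coordinates that stay unknown.* Let $T=2^i$, $i\geq 0$, be the least power of two with $T\ge4N/\nu$. Then $i\le L$. Choose $T$ tensor basis functions $q_1,\dots,q_T$ of level $(i,0,\dots,0)$ with disjoint supports in $I$. They satisfy $\sup q_l^2\lesssim T$.

Reveal $\mathcal D^wF_v$ at all design points, for all $v$ and all $w\neq\emptyset$. The conditional covariance of $u_v$ is then the projector onto the common kernel in $\mathcal V$ of these functionals. The function $\Pi(\mathbf 1_{O_v}q_l)$ lies in this kernel. Its norm is at most $\|\mathbf 1_{O_v}q_l\|_2$, and its inner product with $q_l$ is $\|\mathbf 1_{O_v}q_l\|_2^2$. So the conditional variance of $\int u_vq_l$ is at least $\|\mathbf 1_{O_v}q_l\|_2^2$.

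By the choice of $L$, these variances sum over $l$ to at least $T/2$. The $\nu T$ variables $\int u_vq_l$ were initially independent standard normals. Revealing the $N$ outputs therefore lowers the trace of their covariance by at most $N\le\nu T/4$. A trace of at least $\nu T/4$ remains.

*The risk.* The function $\mathcal D^vq_l(x_v)$ has mean zero in each variable of $v$. Integration by parts therefore gives $\int u_vq_l=\pm\int f\,\mathcal D^vq_l(x_v)\,dx$. These $\nu T$ functions are orthogonal in $L^2([0,1]^d)$ and have norms $O(T)$. By Bessel's inequality, the conditional covariance of $f$ has trace $\gtrsim\nu/T$.

This holds for every design, and hence for adaptive designs, as in Step 5 of Appendix D. Rescale $f$ so that the expectation in (10) equals $1/50$. Markov's inequality and (7) then give
$$R_N^{(r)}\gtrsim\frac1{T\,2^{(2r-1)L}L^{k-1}}\gtrsim\frac{\min\{N,d^k\}}{N^{2r}\,\ell_N}. \qquad ∎$$
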